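# SHARP EXISTENCE THRESHOLDS FOR MONOTONE QUASI-VARIATIONAL INEQUALITIES ON SYMMETRIC COMPACT CONVEX SETS

Claude

*Autonomous unpublished manuscript*

Let $E$ be a symmetric compact convex subset of a Banach space. We study vector quasi-variational inequalities on $E$ with kernel $u-x$ and a continuous constraint map with compact convex values. The operator is only monotone and v-hemicontinuous, but is defined on a dilate $\lambda E$, $\lambda\ge1$. If $\sigma$ is the Schur constant of the Banach space whose dual ball is $E$, then solutions always exist for $\lambda>\sigma$ and can fail to exist for $\lambda<\sigma/2$. Both bounds are sharp, and on $E\times E$ the threshold is exactly $\sigma$. For operators defined on the span of $E$, solutions always exist if and only if that space has the Schur property.

## 1. INTRODUCTION

All spaces below are real. Let $X,Y,Z$ be Banach spaces, with $Y$ ordered by a closed convex cone $D\ne Y$ having nonempty interior. We write $v\not<0$ for $v\notin-\operatorname{int}D$. Let $E\subseteq X$ and $C\subseteq Z$ be nonempty compact convex sets with $E=-E$. Given $G:E\to2^E$, $V:E\to2^C$ and a map $H$ with values in $L(X,Y)$, our problem is the following.

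PRE-QVVIP. Find $\bar x\in G(\bar x)$ and $\bar y\in V(\bar x)$ with
$$\langle H(\bar x,\bar y),u-\bar x\rangle\not<0\quad\text{for every }u\in G(\bar x).$$

This is the problem of Lin [8] for the kernel $\eta(u,x)=(u-x)/2$. It is related to vector optimisation: if $H$ is the derivative of a $D$-convex function, then a solution $\bar x$ is a weak minimum of that function over $G(\bar x)$.

Lin proves two kinds of existence theorem. For a fixed constraint set, the operator need only be monotone and hemicontinuous [8, Theorem 1]. For a moving constraint set, it is assumed continuous [8, Theorem 5]. We ask how far the first hypothesis can replace the second.

The results in this direction that are known to us add a further assumption. Shih and Tan [12] require either that a certain set of non-solutions be open, or that the operator be lower semicontinuous for the strong topology. Aussel, Cotrina and their coauthors [1, 2, 4, 5] allow generalised monotonicity, but require interior points in the constraint sets, or closedness or semicontinuity conditions on the sets where the inequality holds or fails. Kanzow and Steck [7] assume that the operator is bounded. Boundedness on $E$ is automatic for a scalar monotone operator defined on a neighbourhood of $E$ [11]. In infinite dimensions, however, no dilate of $E$ has an interior point, and neither does its span.

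In this paper we impose none of these assumptions, and ask instead on how large a dilate $\lambda E$ the operator must be defined. Let $\lambda(E)$ be the infimum of the $\lambda\ge1$ for which a solution always exists; the precise class of problems is given in Definition 2. Let $\sigma(E)$ be the quantitative Schur constant, in the sense of Kalenda and Spurný [6], of the space whose dual ball is $E$. We prove that
$$\max\{1,\sigma(E)/2\}\le\lambda(E)\le\sigma(E),\qquad \lambda(E\times E)=\sigma(E),$$
and that every pair of finite values permitted by the two inequalities occurs. For operators defined on the span of $E$, the exact condition is the Schur property. For example, on the ball of $\alpha$-Hölder functions with $\alpha<1$ every $\lambda>1$ suffices, whereas on the Lipschitz ball even the whole span does not. In the examples with $\lambda(E)<\lambda<\sigma(E)$, solutions always exist although the solution set need not be closed.

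Two ideas have precedents. The Schur property has been characterised through convex functions on the dual space, using functions built from weakly null sequences; see Borwein, Fitzpatrick and Vanderwerff [3]. The operator in Lemma 3 is of that type. The category argument in Lemma 1 is in the spirit of O'Malley's work on Baire\* 1 Darboux functions [9].

Our existence theorems do not cover general kernels $\eta$, and we do not give a formula for $\lambda(E)$ valid for every $E$.

## 2. PRELIMINARIES

Put $E_\lambda=\lambda E$ for $1\le\lambda<\infty$, and let $E_\infty$ be the linear span of $E$. We write $t^+=\max\{t,0\}$.

DEFINITION 1: A map $T:E_\lambda\to L(X,Y)$ is *monotone* if $\langle T(x)-T(x'),x-x'\rangle\in D$ for all $x,x'$. It is *v-hemicontinuous* if, for all $x,x'$, the function $t\mapsto\langle T(x+t(x'-x)),x'-x\rangle$ on $[0,1]$ is continuous at $0$. For maps into $X^*$ we take $D=[0,\infty)$.

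DEFINITION 2: Let $1\le\lambda\le\infty$. The set $E$ is *$\lambda$-solvable* if Pre-QVVIP has a solution for every $C$ and all data such that

- (a) $H:E_\lambda\times C\to L(X,Y)$ is monotone and v-hemicontinuous in its first variable, and continuous in its second variable when the first is fixed;
- (b) $V$ is upper semicontinuous, $G$ is continuous, and both have nonempty compact convex values.

This property persists when $\lambda$ increases. We let $\lambda(E)$ be the infimum of the finite $\lambda$ for which it holds, with $\inf\emptyset=\infty$.

For $u\in X^*$ put $p(u)=\max_{x\in E}u(x)$. For a $p$-bounded sequence $(u_n)$ in $X^*$ put
$$\omega(u_n)=\sup_{x\in E}\limsup_n u_n(x)=\sup_{x\in E}\limsup_n|u_n(x)|.$$

DEFINITION 3: The set $E$ has the *Schur property* if every sequence in $X^*$ tending to $0$ pointwise on $E$ does so uniformly on $E$. The *Schur constant* $\sigma(E)$ is the least $c\ge1$ such that
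$$\limsup_n p(u_n)\le c\,\omega(u_n)$$
for every $p$-bounded sequence. If there is no such $c$, then $\sigma(E)=\infty$.

Normalising a sequence shows that $\sigma(E)<\infty$ implies the Schur property. The set $E$ is the dual unit ball of the completion of $X^*/\{p=0\}$ under $p$. The condition $\sigma(E)\le c$ is the $c$-Schur property [6] of this completion: the asymptotic norm oscillation of every bounded sequence is at most $c$ times its asymptotic weak oscillation. To pass between the two formulations, use $u_1,-u_1,u_2,-u_2,\dots$ in one direction and differences in the other.

We use two known results. The first is that $\ell^1$ has the $1$-Schur property [6]. The second is a special case of [8, Theorem 3].

THEOREM A. *Let $V,G$ satisfy* (b). *Let $\phi:E\times C\times E\to\mathbb R$ be continuous and affine in its last variable, with $\phi(x,y,x)=0$. Then there is a pair $(x,y)$ with $x\in G(x)$, $y\in V(x)$ and $\phi(x,y,u)\ge0$ for all $u\in G(x)$.*

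The set of these pairs is compact, because $V$ and $G$ have closed graphs and $G$ is lower semicontinuous.

Finally, $\lambda$-solvability does not depend on $(Y,D)$. Choose a nonzero $y^*\in Y^*$ that is nonnegative on $D$. It is positive on $\operatorname{int}D$, so every solution for the scalar operator $y^*\circ H$ is a solution for $H$. Conversely, multiplying a scalar operator by a vector of $\operatorname{int}D$ does not change its solutions. **We therefore take $Y=\mathbb R$ in all proofs.**

## 3. MAIN RESULTS

LEMMA 1. *Let $1\le\mu<\lambda\le\infty$, let $T:E_\lambda\to X^*$ be monotone and v-hemicontinuous, and let $z\in E$. Put $h(x)=\langle T(x),x-z\rangle$. If $h\ge c$ on a convex set $A\subseteq\mu E$, then $h\ge c$ on $\overline A$.*

PROOF: We first show that, for $x_j\to x$ in $\mu E$,
$$r_j:=\langle T(x_j),x_j-x\rangle\to0\quad\Longrightarrow\quad h(x_j)\to h(x).\tag{1}$$
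Let $d=x-z$. For small $t>0$, both points $x\pm td$ lie in $E_\lambda$, and monotonicity gives
$$\pm t\langle T(x_j),d\rangle-r_j\le\langle T(x\pm td),x\pm td-x_j\rangle.$$
Consequently
$$\langle T(x-td),d\rangle\le\liminf_j\langle T(x_j),d\rangle\le\limsup_j\langle T(x_j),d\rangle\le\langle T(x+td),d\rangle.$$
The outer terms tend to $h(x)$ as $t\to0$. Since $h(x_j)=\langle T(x_j),d\rangle+r_j$, this proves (1).

By v-hemicontinuity, (1) applies when $x_j$ approaches $x$ along a segment. Thus $h$ is continuous on every segment in $\mu E$. It also applies when all $x_j$ lie in
$$P_m=\{x\in\mu E:\|T(x)\|\le m\},$$
whether or not their limit does. It follows that the restriction of $h$ to $\overline{P_m}$ is continuous. Indeed, given $x_j\to x$ in $\overline{P_m}$, we can choose $x_j'\in P_m$ with $\|x_j'-x_j\|+|h(x_j')-h(x_j)|<1/j$.

Suppose that $N=\{x\in\overline A:h(x)<c\}$ is nonempty. By Baire's theorem, there are an $m$ and an open set $U$ with $\emptyset\ne U\cap\overline N\subseteq\overline{P_m}$. Choose $x\in U\cap N$ and $a_j\in A$ with $a_j\to x$. Continuity on segments gives $x_j\in[x,a_j]$ such that
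$$h(x_j)=\tfrac12\bigl(h(x)+c\bigr).$$
These points belong to $N$ and tend to $x$, so they eventually lie in $\overline{P_m}$. This contradicts the continuity of $h$ on that set. ∎

LEMMA 2. *Suppose that $\lambda>\sigma(E)$, or that $\lambda=\infty$ and $E$ has the Schur property. Let $H:E_\lambda\times C\to X^*$ satisfy* (a). *If $z_n\to z$ in $E$ and $y_n\to y$ in $C$, then*
$$p\bigl(H(z_n,y_n)-H(z,y)\bigr)\to0.$$

PROOF: In both cases $\lambda>1$ and $E$ has the Schur property. Put $u_n=H(z_n,y_n)-H(z,y)$. If the assertion fails, we may assume that $p(u_n)\ge\delta>0$ for all $n$. Define
$$v_n=\frac{u_n}{p(u_n)},\quad \ell_n(x)=v_n(x-z_n),\quad T(x)=H(x,y)-H(z,y),\quad h(x)=\langle T(x),x-z\rangle.$$
By monotonicity, $h\ge0$ and
$$u_n(x-z_n)\le\langle H(x,y_n)-H(z,y),x-z_n\rangle\to h(x).$$
Hence
$$\limsup_n\ell_n(x)\le h(x)/\delta\qquad(x\in E_\lambda).\tag{2}$$

*Step 1.* Fix $1<\mu<\lambda$ and $\varepsilon>0$. We claim that every subsequence has a further subsequence along which
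$$\limsup_n\ell_n\le a\quad\text{on }\mu E\tag{3}$$
for some continuous affine function $a$ on $X$ with $a(z)<\varepsilon$.

Among the continuous affine functions with $a(z)<\varepsilon$, choose a sequence $(a_k)$ that is dense for uniform convergence on the compact set $\mu E$. If the claim fails, we can successively choose points $x_k\in\mu E$ and nested subsequences, with $\ell_n(x_k)>a_k(x_k)$ throughout the $k$th subsequence. Along the diagonal subsequence put $F=\liminf_n\ell_n$. This function is bounded and concave on $\mu E$, and
$$F\le h/\delta,\qquad F(x_k)\ge a_k(x_k)\quad\text{for every }k.$$

On the convex set $A=\{x\in\mu E:F(x)\ge\varepsilon/2\}$ we have $h\ge\delta\varepsilon/2$. Since $h(z)=0$, Lemma 1 shows that $z\notin\overline A$. Therefore $(z,3\varepsilon/4)$ lies outside the closure of the convex set
$$\{(x,t):x\in\mu E,\ t\le F(x)\},$$
and can be strictly separated from it. The separating hyperplane is not vertical, because the set contains $(z,F(z))$. We obtain a continuous affine function $a\ge F$ on $\mu E$ with $a(z)<3\varepsilon/4$. Some $a_k$ differs from $a+\varepsilon/8$ by less than $\varepsilon/8$ on $\mu E$. Then $a_k(x_k)>F(x_k)$, a contradiction. This proves the claim.

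Let $x^*$ be the linear part of the function in (3), and put $q_n=v_n-x^*$. Since $x^*(z_n-z)\to0$, (3) gives $\limsup_n q_n(\mu x-z_n)\le\varepsilon$ for every $x\in E$. Thus
$$\mu\,\omega(q_n)\le\varepsilon+\limsup_n q_n(z_n).\tag{4}$$

*Step 2.* We show that $\omega(q_n)$ can be made arbitrarily small. If $\sigma(E)<\lambda$, choose $\mu$ strictly between them. The last term of (4) is at most $\sigma(E)\omega(q_n)$, so
$$\omega(q_n)\le\frac{\varepsilon}{\mu-\sigma(E)},$$
and we take $\varepsilon$ small. If $\lambda=\infty$, use instead
$$q_n(z_n)=q_n(z)+v_n(z_n-z)-x^*(z_n-z)\le q_n(z)+2+o(1).$$
Now (4) gives $\omega(q_n)\le(2+\varepsilon)/(\mu-1)$, and we take $\mu$ large.

For every $x\in E$, the upper and lower limits of $v_n(x)$ along the chosen subsequence differ by at most $2\omega(q_n)$. A diagonal argument therefore yields a subsequence along which $(v_n)$ converges pointwise on $E$.

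*Step 3.* The Schur property, applied to differences, shows that this subsequence is $p$-Cauchy. Since
$$|v_n(z_n-z)|\le2p(v_n-v_m)+|v_m(z_n-z)|,$$
we have $v_n(z_n-z)\to0$. For $x\in E$ and small $t>0$, apply (2) at $z+tx$ to get
$$\limsup_n v_n(x)\le\langle T(z+tx),x\rangle/\delta.$$
The right side tends to $0$ with $t$. As $E=-E$, it follows that $v_n\to0$ pointwise on $E$. This contradicts the Schur property, because $p(v_n)=1$. ∎

THEOREM 1. *If $\lambda>\sigma(E)$, or if $\lambda=\infty$ and $E$ has the Schur property, then $E$ is $\lambda$-solvable.*

PROOF: By Lemma 2, the function $\phi(x,y,u)=\langle H(x,y),u-x\rangle$ is continuous on $E\times C\times E$. Apply Theorem A. ∎

We turn to lower bounds. In all of them the operator is the derivative of a convex function, and the constraint set is a translate of a fixed segment.

LEMMA 3. *Let $1\le\lambda\le\infty$, and let $e\in X$ and $\tau\in X^*$ satisfy $\tau(e)=1$. Let $I\subseteq\ker\tau$ be a closed segment, possibly a point. Let $g_n\in\ker\tau$, and let $\ell_n$ be continuous affine functions with linear parts $\ell_n'$. Suppose that*

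- (i) *$I+[-e,e]\subseteq E$, $g_n+[-e,e]\subseteq E$, and $\operatorname{dist}(g_n,I)\to0$;*
- (ii) *$\ell_n'(e)>0$, $\ell_n\le0$ on $I$, and $\max\{\ell_n,\ell_{n+1}\}>0$ on $[g_n,g_{n+1}]$;*
- (iii) *each $x\in E_\lambda$ satisfies $\ell_n(x)\le0$ for all but finitely many $n$.*

*Then $E$ is not $\lambda$-solvable.*

PROOF: For positive constants $c_n$, define
$$T(x)=-\tau+\sum_n c_n\,\ell_n(x)^+\,\ell_n'\qquad(x\in E_\lambda).$$
By (iii), applied at the endpoints, only finitely many terms are nonzero on any segment of $E_\lambda$. Thus $T$ takes values in $X^*$ and is norm continuous on segments. Each summand is monotone, so $T$ is monotone. It gives the directional derivatives of the convex function $-\tau+\frac12\sum c_n(\ell_n^+)^2$.

Let $\delta_n>0$ be the minimum of $\max\{\ell_n,\ell_{n+1}\}$ on $[g_n,g_{n+1}]$, and put $\delta_0=\delta_1$. Choose $c_n$ with $c_n\ell_n'(e)\min\{\delta_{n-1},\delta_n\}\ge2$. Every $\ell_n$ increases in the direction $e$, so
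$$\langle T(x),e\rangle=-1\ \text{ on }I+[-e,0],\qquad \langle T(x),e\rangle\ge1\ \text{ on }[g_n,g_{n+1}]+[0,e].\tag{5}$$

Define $g:(0,1]\to E$ by $g(1/n)=g_n$ and affine interpolation. This path need not converge as $t\to0$. Nevertheless, by (i), the sets
$$I_0=I,\qquad I_t=\operatorname{conv}\bigl(I\cup\{g(t)\}\bigr)\quad(0<t\le1)$$
depend continuously on $t\in[0,1]$ in the Hausdorff metric.

The separable space $E_\infty$ carries a continuous inner product norm, for instance $(\sum_k2^{-k}x_k^*(x)^2)^{1/2}$ for a bounded separating sequence of functionals. Let $\pi_t$ be the nearest point map onto $I_t$ for this norm. By uniqueness of nearest points, $(t,x)\mapsto\pi_t(x)$ has a closed graph. Its values lie in the compact set $E$, so it is continuous for the original norm.

For $x\in E$ put $t=\min\{1,\tau(x)^+\}$ and
$$m(x)=(1-t)\,\pi_t\bigl(x-\tau(x)e\bigr)+t\,g(t),\qquad G(x)=m(x)+[-e,e],$$
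where $tg(t)$ means $0$ at $t=0$. Since $g$ is bounded, $m$ is continuous. Also $m(x)\in I_t$, so $G(x)\subseteq E$.

Suppose that $x\in G(x)$, and write $m=m(x)$. Since $\tau(m)=0$, we have $x=m+\tau(x)e$ with $|\tau(x)|\le1$. As $\pi_t(m)=m$, the definition of $m$ reads $m=(1-t)m+tg(t)$.

If $\tau(x)\le0$, then $m\in I$, and (5) gives $\langle T(x),(m+e)-x\rangle<0$. If $\tau(x)>0$, then $m=g(t)$, and (5) gives $\langle T(x),m-x\rangle<0$. Both $m$ and $m+e$ belong to $G(x)$. Hence the problem with $H=T$ and $C$ a singleton has no solution. ∎

LEMMA 4. *Let $1\le\lambda\le\infty$, $g_n,b\in E$, $v_n\in X^*$, $e\in E_\infty\setminus\mathbb Rb$ and $0\le c<1$. Suppose that*

- (i) *$\operatorname{dist}(g_n,[-b,b])\to0$ and $v_n(e)\to0$;*
- (ii) *$\max\{v_n,v_{n+1}\}\ge1$ on $[g_n,g_{n+1}]$;*
- (iii) *$\limsup_n v_n(x)\le c$ for every $x\in E_\lambda$.*

*Then $E$ is not $\lambda$-solvable.*

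PROOF: Choose $c<c'<\theta<1$, and rescale $e$ so that $2e\in(1-\theta)E$. Take $\tau\in X^*$ with $\tau(e)=1$ and $\tau(b)=0$. Then $\tau(g_n)\to0$. Put
$$I=[-\theta b,\theta b],\qquad \tilde g_n=\theta\bigl(g_n-\tau(g_n)e\bigr),\qquad \ell_n=v_n+\Bigl(\frac1n-v_n(e)\Bigr)\tau-c'.$$
Condition (i) of Lemma 3 holds for $I$ and $\tilde g_n$ when $n$ is large. We have $\ell_n'(e)=1/n$, and $\limsup_n\ell_n\le c-c'<0$ on $E_\lambda$. In particular, for large $n$, the function $\ell_n$ is negative at the endpoints of $I$, and hence on $I$.

A point of $[\tilde g_n,\tilde g_{n+1}]$ has the form $\theta(g-\tau(g)e)$ with $g\in[g_n,g_{n+1}]$. Uniformly on this segment, therefore,
$$\max\{\ell_n,\ell_{n+1}\}\ge\theta-c'-o(1).$$
After finitely many indices are discarded, Lemma 3 applies. ∎

THEOREM 2.

- (a) *If $1\le\lambda<\sigma(E)/2$, then $E$ is not $\lambda$-solvable.*
- (b) *If $E$ lacks the Schur property, then $E$ is not $\infty$-solvable.*
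- (c) *If $1\le\lambda<\sigma(E)$, then $E\times E\subseteq X\times X$ is not $\lambda$-solvable.*

PROOF: By Definition 3, after passing to a subsequence and normalising, there are $u_n\in X^*$ with $p(u_n)=1$ such that $w=\omega(u_n)$ satisfies
$$2\lambda w<1\ \text{ in (a)},\qquad w=0\ \text{ in (b)},\qquad \lambda w<1\ \text{ in (c)}.$$
In each case $w<1$, so $E_\infty$ is infinite dimensional: otherwise a subsequence would converge uniformly on $E$, giving $w=1$.

Choose $b_n\in E$ with $u_n(b_n)=1$. Passing to a subsequence, we may assume that $b_n\to b$ and that $(u_n)$ converges on a fixed three dimensional subspace of $E_\infty$. The kernel of the limit contains a vector $e\notin\mathbb Rb$, and $u_n(e)\to0$.

For (a) and (b), successively replace the pair $(u_{n+1},b_{n+1})$ by its negative when necessary, so that
$$u_n(b_{n+1})+u_{n+1}(b_n)\ge0\quad\text{for all }n.$$
We still have $\operatorname{dist}(b_n,[-b,b])\to0$. At $x=(1-t)b_n+tb_{n+1}$, $0\le t\le1$,
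$$\max\{u_n(x),u_{n+1}(x)\}\ge(1-t)u_n(x)+tu_{n+1}(x)\ge(1-t)^2+t^2\ge\tfrac12.$$
Apply Lemma 4 with $g_n=b_n$ and $v_n=2u_n$, taking $c=2\lambda w$ in (a) and $c=0$ in (b).

For (c), make no changes of sign and put
$$g_{2n}=(b_n,b_n),\qquad g_{2n+1}=(b_{n+1},b_n),$$
$$v_{2n}(x,x')=u_n(x'),\qquad v_{2n+1}(x,x')=u_{n+1}(x).$$
Then $g_j\to(b,b)$ and $v_j=1$ on $[g_j,g_{j+1}]$. Apply Lemma 4 to $E\times E$, with the vector $(e,0)$ and $c=\lambda w$. ∎

COROLLARY 1. *The set $E$ is $\infty$-solvable if and only if it has the Schur property. Moreover,*
$$\max\{1,\sigma(E)/2\}\le\lambda(E)\le\sigma(E),\qquad\lambda(E\times E)=\sigma(E).$$

PROOF: By Theorems 1 and 2, it remains only to show that $\sigma(E\times E)\le\sigma$ when $\sigma=\sigma(E)$ is finite. Let $(u_n',u_n'')$ be a sequence of functionals uniformly bounded on $E\times E$. Pass to a subsequence with $p(u_n')\to\alpha$ and $p(u_n'')\to\beta$, where $\alpha+\beta$ is the upper limit of $p(u_n')+p(u_n'')$ for the original sequence.

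Given $\varepsilon>0$, there are $x'\in E$ and a subsequence along which $u_n'(x')>\alpha/\sigma-\varepsilon$. There are then $x''\in E$ and a further subsequence along which $u_n''(x'')>\beta/\sigma-\varepsilon$. Evaluating at $(x',x'')$ and letting $\varepsilon\to0$ proves the inequality. ∎

We next show that the factor $2$ cannot be removed. Let $X_0$ be the Hilbert space of sequences with norm $(\sum4^{-n}x_n^2)^{1/2}$. Write $e_n$ for its coordinate vectors and $e_n^*$ for its coordinate functionals. The cube $Q=[-1,1]^{\mathbb N}$ is compact in $X_0$. Every $u\in X_0^*$ is a summable sequence with $\max_Q u=\|u\|_1$, so the $1$-Schur property of $\ell^1$ gives $\sigma(Q)=1$.

THEOREM 3. *Let $E\subseteq X_0$ be compact, convex and invariant under permutations and changes of sign of the coordinates. Suppose that $Q\subseteq E$, but $tQ\not\subseteq E$ for $t>1$. Put*
$$s=\max\{t:te_1\in E\},\qquad r=\max\{t:t(e_1+e_2)\in E\}.$$
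*Then $\sigma(E)=s$. If in addition*
$$(s/r,\ 2-s/r,\ 2-s/r,\ \dots)\in E,\tag{6}$$
*which is automatic when $s\ge2$, then $\lambda(E)=r$.*

PROOF: By closedness, convexity and sign invariance, decreasing the moduli of the coordinates of a point of $E$ gives another point of $E$. Using also permutations and averaging, we get $1\le r\le s\le2r$ and, for every $x\in E$,
$$|x_i|\le s,\qquad |x_i|+|x_j|\le2r\quad(i\ne j),\qquad \limsup_n|x_n|\le1.\tag{7}$$
For the last inequality, infinitely many coordinates of modulus at least $t>1$ would put every $t(e_1+\dots+e_m)$ in $E$, and hence give $tQ\subseteq E$. If $s\ge2$, the point in (6) lies on the segment joining the points $(1,1,\dots)$ and $2e_1$ of $E$.

Since $Q\subseteq E\subseteq sQ$, we have $\sigma(E)\le s$. Equality follows from $p(e_n^*)=s$ and $\omega(e_n^*)=1$.

If $1\le\lambda<r$, apply Lemma 4 with
$$g_n=r(e_n+e_{n+1}),\qquad v_n=e_{n+1}^*/r,\qquad b=0,\qquad e=e_1,\qquad c=\lambda/r.$$
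This proves $\lambda(E)\ge r$. Now assume (6), let $r<\lambda<\infty$, and let $H,V,G$ be as in Definition 2. We must find a solution.

*Step 1: continuity on pieces.* By (7), the relatively open sets $U_n=\{x\in E:|x_n|>r\}$ are pairwise disjoint. Put $K=E\setminus\bigcup_nU_n$. The set $K\cup U_n$ is closed, and is contained in the symmetric compact convex set
$$L_n=\{x:|x_n|\le s,\ |x_j|\le\kappa(x_n)\text{ for }j\ne n\},\qquad\kappa(a)=\min\{r,2r-|a|\}.$$

We have $Q\subseteq L_n\subseteq rE$. For the second inclusion, let $x\in L_n$ and $a=|x_n|/r$. If $a\le1$, then $x/r\in Q$. Otherwise $1<a\le s/r$, and after a permutation the moduli of the coordinates of $x/r$ are bounded by $(a,2-a,2-a,\dots)$. That point lies between $(1,1,\dots)$ and the point in (6).

We also have $\sigma(L_n)=1$. Indeed, write a sequence of functionals uniformly bounded on $L_n$ as $u_m=\alpha_me_n^*+u_m'$, with $u_m'(e_n)=0$. Then
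$$\max_{L_n}u_m=\max_{|a|\le s}\bigl(a\alpha_m+\kappa(a)\|u_m'\|_1\bigr).$$
Pass to a subsequence realising the upper limit of these numbers, with $\alpha_m\to\alpha$ and $\|u_m'\|_1\to\beta$. The upper limit equals $a\alpha+\kappa(a)\beta$ for some $a\in[-s,s]$. Since $\sigma(Q)=1$, for each $\varepsilon>0$ there is $x\in Q$ with $x_n=0$ and $\limsup_mu_m'(x)>\beta-\varepsilon$. Evaluation at $ae_n+\kappa(a)x\in L_n$ proves the assertion.

The operator $H$ is defined on $(\lambda/r)L_n\times C$, and $\lambda/r>1$. We may therefore apply Lemma 2 to $L_n$. As $E\subseteq sL_n$, it shows that the restriction of $H$ to $(K\cup U_n)\times C$ is continuous for the seminorm $p$ of $E$. Taking finite unions of these closed sets, the same holds on $F_N\times C$, where
$$F_N=K\cup U_1\cup\dots\cup U_N\qquad(N\ge0).$$

*Step 2: existence.* Let $\rho_N$ truncate each coordinate of index greater than $N$ to $[-r,r]$. This is a continuous map from $E$ to $F_N$. Because the $U_n$ are disjoint,
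$$\rho_N(x)=x\quad(x\in F_N),\qquad\rho_N(x)=\rho_0(x)\quad(x\notin F_N).\tag{8}$$
By Step 1, the function
$$\phi_N(x,y,u)=\langle H(\rho_N(x),y),u-x\rangle$$
is continuous. Theorem A gives a nonempty compact set $S_N$ of solution pairs for $\phi_N$. By (8), any $(x,y)\in S_N$ with $x\in F_N$ solves the original problem.

If $S_0$ meets $K\times C$, we are done. Otherwise the open sets $U_n\times C$ cover $S_0$, so $S_0\subseteq F_N\times C$ for some $N$ by compactness. Take $(x,y)\in S_N$. If $x\notin F_N$, then (8) gives $(x,y)\in S_0$, which is impossible. Thus $x\in F_N$, and $(x,y)$ is a solution. ∎

COROLLARY 2. *Whenever $1\le r\le s\le2r<\infty$, there is a symmetric compact convex subset $E$ of a Hilbert space with $\sigma(E)=s$ and $\lambda(E)=r$.*

PROOF: Fix an integer $k\ge2r$. Let $E\subseteq X_0$ consist of the sequences satisfying
$$|x_i|\le s,\qquad|x_i|+|x_j|\le2r\quad(i\ne j),\qquad\sum_{i\in A}|x_i|\le k\quad\text{whenever }|A|=k.$$
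This set satisfies the hypotheses of Theorem 3 with the given $s$ and $r$. For (6), note that the coordinates of that point lie in $[0,s]$, and any two have sum at most $2$. Hence any $k$ have sum at most $k$. ∎

COROLLARY 3. *For $0<\alpha\le1$, let*
$$E=\{x\in C[0,1]:x(0)=0,\ |x(t)-x(t')|\le|t-t'|^\alpha\text{ for all }t,t'\}.$$
*If $\alpha<1$, then $E$ is $\lambda$-solvable for every $\lambda>1$. If $\alpha=1$, it is not even $\infty$-solvable.*

PROOF: The completion described after Definition 3 is the Lipschitz-free space over $([0,1],|t-t'|^\alpha)$. The Lipschitz-free space over a compact metric space whose little Lipschitz functions separate points uniformly has the $1$-Schur property [10]. This includes the present space when $\alpha<1$, so Theorem 1 applies.

For $\alpha=1$, put $u_n(x)=-2\pi n\int_0^1x(t)\cos(2\pi nt)\,dt$. On $E$ this equals $\int_0^1x'(t)\sin(2\pi nt)\,dt$. Hence $u_n\to0$ pointwise on $E$, while $p(u_n)=2/\pi$. Apply Theorem 2(b). ∎

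REMARK 1. The strict inequality in Theorem 1 is needed. The cylinder
$$E=\{x\in\mathbb R^3:x_1^2+x_2^2\le1,\ |x_3|\le1\}$$
has $\sigma(E)=1$, as does every finite dimensional set. Take $e=(0,0,1)$, $\tau(x)=x_3$, $I=\{(1,0,0)\}$ and
$$g_n=(\cos2^{-n},\sin2^{-n},0),\qquad\ell_n(x)=M_n(2^{-n}x_2+x_1-1)+x_3-1.$$
The expression multiplying $M_n$ is positive at $g_n$ and $g_{n+1}$, and is eventually nonpositive at each point of $E$. For sufficiently large $M_n$, Lemma 3 shows that $E$ is not $1$-solvable.

REMARK 2. The operators in Theorem 1 can be unbounded on $E$, even when $\lambda=\infty$. Take $E=Q$, and let $\psi(0)=0$ and $\psi'(t)=\min\{1,t^+\}$. On the span of $Q$ put
$$f(x)=\sum_{n\ge1}2^{-n}\Bigl[x_1^2+\psi\bigl(n^{-3}x_{2n}-(x_1-1/n)^2\bigr)\Bigr].$$
Each bracket is convex, because $\psi$ is a supremum of affine functions with slopes in $[0,1]$. On any segment the series and its derivative converge uniformly. At each point only finitely many arguments of $\psi$ are positive. The derivative of $f$ is therefore a monotone v-hemicontinuous map into $X_0^*$. Its norm at $e_1/n+e_{2n}\in Q$ is at least $2^nn^{-6}$.

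REMARK 3. Under the hypotheses of Theorem 3, including (6), suppose that $r<\lambda<s$. Solutions always exist, but need not form a closed set. Choose $\theta<1$ and $c$ with $\lambda<c<\theta s$, and put $\ell_n(x)=x_n+x_1/n-c$. With $\pi$ the metric projection onto $\theta E$, let
$$T(x)=-e_1^*+\sum_{n\ge2}\frac{n}{\theta s-c}\,\ell_n(x)^+\ell_n',\qquad G(x)=\pi(x)+[0,(1-\theta)e_1].$$
By (7), the sum is finite on each segment of $\lambda E$, so these data satisfy Definition 2. Since $\langle T(\theta se_n),e_1\rangle=0$ for $n\ge2$, all the points $\theta se_n$ are solutions. Their limit $0$ is not, because $\langle T(0),e_1\rangle=-1$. Thus the existence assertion of Theorem 3 is not a special case of any theorem whose hypotheses force the solution set to be closed.
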